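\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ER}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\hist}{\mathcal{H}}
\newcommand{\val}{\operatorname{val}}

\title{\textbf{How Much Prior Knowledge Does Retrieval Need?\\
The Optimal Tradeoff Between Parameters and Test-Time Queries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model answers a multi-step question using what it stored in training and what it retrieves at test time. Blum, Hsu, Rashtchian and Saless modeled this as finding an $s$--$t$ path in a graph, given a stored subgraph and an oracle that returns random neighbors. They asked how much must be stored to make retrieval cheap. We answer this question with no assumption on the form of the stored knowledge. Let the model keep any $S$ bits about an Erd\H{o}s--R\'enyi graph with $n$ vertices and average degree $d$. Up to logarithmic factors, the necessary and sufficient number of retrieval queries is
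\[
\min\Big\{\sqrt n,\ \sqrt{nd/S},\ n/S\Big\}.
\]
The optimum is attained by storing a well-chosen tree of true facts, so no other encoding of knowledge does substantially better. The upper bound holds on every rapidly mixing graph with comparable degrees. The lower bound is polynomially stronger than the bound $\sqrt{n/S}$ given by standard arguments about preprocessing. Its proof shows that a model with limited memory cannot tell which retrieved entities are worth pursuing.
\end{abstract}

\section{Introduction}

Retrieval-augmented generation \cite{Lewis} lets a language model trade one resource for another. Facts can be stored in the parameters, or they can be looked up when a question arrives. For a single fact the choice is simple. For a question that needs a chain of facts it is not, because the model must also know where to look.

Blum, Hsu, Rashtchian and Saless \cite{BHRS} gave a clean setting for this problem. The world is a graph $G^*$, a question asks for a path between two vertices, and a retrieval query returns a random neighbor of a chosen vertex. The model starts out knowing a subgraph $G$. When $G$ is a random sample of the edges of a sparse random graph, they found a threshold. Roughly $\sqrt n$ queries are needed if $G$ has only small components, and a constant number suffice if $G$ has a giant component. They offer this as evidence that efficient retrieval requires a large amount of parametric knowledge.

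That conclusion does not yet follow, and the authors point out that a subgraph is a simplified picture of what parameters hold. Training is free to choose its facts. It can also store things that are not facts at all, such as embeddings, routing hints, or checksums from which one fact is decoded after others are retrieved. A lower bound for randomly sampled facts says nothing about such models. In this paper we find the tradeoff between memory and retrieval over all of them.

\subsection{Graph-theoretic Framework with Arbitrary Parametric Memory}

We keep the task, the oracle and the random ground truth of \cite{BHRS}, and change only the prior. A training procedure sees all of $G^*$ and writes down $S$ bits. At test time, an algorithm gets these bits and a pair $(s,t)$, makes $T$ retrieval queries, and outputs a path. Neither stage has a computational limit. A lower bound here therefore applies to every architecture whose trained weights fit in $S$ bits, with any training method and any amount of reasoning between queries.

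\subsection{Main Results}

\begin{table}[h]
\centering
\caption{Retrieval queries needed to find an $s$--$t$ path in $G^*\sim\ER(n,d/n)$. In the last three rows, the lower bounds hold for all algorithms and the upper bounds use a tree prior and a grounded algorithm.}
\label{tab}
\begin{tabular}{llll}
\toprule
\textbf{Prior} & \textbf{Range} & \textbf{Queries} & \textbf{Reference}\\
\midrule
Random subgraph, small components & $d=\Theta(\log n)$ & $\widetilde\Omega(\sqrt n)$ & \cite{BHRS}\\
Random subgraph, giant component & $d\ge C\log n$ & $O(1)$ & \cite{BHRS}\\
\midrule
Best $S$ bits & $S\le\min\{d,\sqrt n\}$ & $\widetilde\Theta(\sqrt n)$ & Thm.~\ref{thm:main}\\
Best $S$ bits & $d\le S\le n/d$ & $\widetilde\Theta(\sqrt{nd/S})$ & Thm.~\ref{thm:main}\\
Best $S$ bits & $\max\{n/d,\sqrt n\}\le S\le n$ & $\widetilde\Theta(n/S)$ & Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

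Our main theorem determines the query complexity, up to logarithmic factors, for all $1\le S\le n$ and all degrees $100\ln n\le d\le n/\ln^4 n$. Table~\ref{tab} lists its three regimes. We draw four consequences.

First, \emph{cheap retrieval does require a large memory}. A model that uses $O(1)$ queries must store $\Omega(n)$ bits, however they are encoded. Moreover, the first $\min\{d,\sqrt n\}$ bits save at most a polylogarithmic factor.

Second, \emph{subgraph priors lose nothing}. On random graphs, any $S$-bit model is matched up to logarithmic factors by one that stores a tree of true edges and never outputs an edge it has not seen. This justifies the main modeling assumption of \cite{BHRS}.

Third, \emph{the choice of facts matters polynomially}. For $d=\Theta(\log n)$, a random prior with $n/4$ edges still leaves $\widetilde\Omega(\sqrt n)$ queries. A chosen tree with $n^{1/3}$ edges reduces this to $\widetilde O(n^{1/3})$. Such a tree is far too small to be hit by sampling, so the algorithm has to be led to it.

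Fourth, \emph{a narrower retriever can be better}. The degree enters the formula because it measures how hard it is to get the same answer twice. If the retriever only returns edges above a relevance threshold, about $\kappa$ per vertex, then $\kappa$ replaces $d$ (Corollary~\ref{cor:narrow}). For $d=S=\sqrt n$, hiding almost all edges from the retriever lowers the cost from $\widetilde\Theta(n^{1/2})$ to $\widetilde\Theta(n^{1/4})$.

\subsection{Related Work}

Without a prior, path finding in random graphs and expanders was studied by Alon, Gr{\o}nlund, J{\o}rgensen and Larsen \cite{Alon}. Basu et al.\ \cite{Basu} store a sublinear core of a power-law network and route paths through it. For language models, Houliston et al.\ \cite{Houliston} bound the number of facts that fit in the weights and show that a lookup tool removes the limit. Ravfogel et al.\ \cite{Ravfogel} give capacity bounds for multi-hop recall. In these recall tasks the question names the relations to follow. In our task the chain of relations must be found.

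Our techniques come from the study of preprocessing in cryptography. The upper bound adapts Hellman's chains \cite{Hellman}, in the form used for discrete logarithms with precomputation \cite{Mihalcik,BL}. For a group of prime order $N$ this gives $ST^2\approx N$, which Corrigan-Gibbs and Kogan \cite{CK} proved optimal for generic algorithms. The usual lower bound tools are presampling \cite{Unruh,CDGS} and the reduction to many independent instances \cite{CK,CGLQ}. We use the latter as our outer argument. We also use the idea of erasing part of an oracle and recovering it by simulation \cite{Yao,DTT}.

The standard argument gives $T=\Omega(\sqrt{n/S})$ for our problem, which falls short by a factor as large as $n^{1/4}$. A related gap between $ST$ and $ST^2$ arises for short Merkle--Damg{\aa}rd collisions \cite{ACDW,GK,AGL}, where it comes from a limit on the length of the output. Here the output is unrestricted, and the gap comes from the randomness of the oracle. The new ingredient that closes it is Lemma~\ref{lem:selection}. We know of no earlier tight tradeoff for path finding with preprocessing and a random-neighbor oracle.

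\section{Preliminaries}

The ground truth is a graph $G^*$ on $V=[n]$. We write $xy$ for the pair $\{x,y\}$ and identify a graph with its edge set. The neighborhood of a vertex or a set is $N(\cdot)$, and $\deg_W(x)=|N(x)\cap W|$.

\subsection{Storing and Retrieving Knowledge}

The following notions are from \cite{BHRS}. On query $x$, the \emph{retrieval oracle} returns a uniformly random edge of $G^*$ at $x$, independently of earlier calls, or $\bot$ if $x$ is isolated. An algorithm with a prior $G\subseteq G^*$ is \emph{grounded} if each edge it outputs is in $G$ or was retrieved. For connected $G^*$, the pair $(G,G^*)$ is \emph{$q$-retrieval friendly} for a grounded algorithm if, for every $s,t$, it finds an $s$--$t$ path using at most $q$ queries in expectation.

\begin{definition}[$(S,T)$-Model]
An $(S,T)$-model has a public random string $\sigma$, independent of $G^*$, and two parts.
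\begin{enumerate}
\item A training map sends $(G^*,\sigma)$ to a memory $z\in\{0,1\}^S$.
\item A randomized algorithm receives $(z,\sigma,s,t)$, makes at most $T$ adaptive retrieval queries at vertices of its choice, and outputs a sequence of vertices.
\end{enumerate}
Its \emph{accuracy} is the probability that the output is an $s$--$t$ path in $G^*$, where $s,t$ are independent and uniform.
\end{definition}

The algorithm need not be grounded. It may output edges that it decodes from $z$ or simply guesses.

\subsection{Random Graphs \& Asymptotic Notation}

In $\ER(n,p)$ each pair is an edge independently with probability $p$. We always write $d=np$. Accuracy is averaged over the graph as well. Let $T^*(n,d,S)$ be the least $T\ge1$ for which some $(S,T)$-model has accuracy at least $1/2$ on $\ER(n,d/n)$. Throughout, $n$ is sufficiently large and $C$ denotes an absolute constant. A tilde hides fixed powers of $\log n$.

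\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $100\ln n\le d\le n$, $S\ge0$ and $T\ge1$. On $\ER(n,d/n)$, every $(S,T)$-model has accuracy at most
\begin{equation}\label{eq:lower}
C\ln^3 n\cdot\frac{d+T^2+ST+ST^2/d}{n}.
\end{equation}
Its accuracy is also at most $C\,(d+(S+1)T^2)/n$.
\end{theorem}

Each term of \eqref{eq:lower} corresponds to a strategy. A model can guess an edge, wait for two searches to meet, sample until it hits a stored vertex, or follow a repeatable walk to a stored vertex. The second bound is the one given by standard methods. We record it because it has no logarithms.

\begin{corollary}
If $100\ln n\le d=o(n)$, then accuracy $1/2$ with $O(1)$ queries requires $S=\Omega(n)$.
\end{corollary}

The proof of Theorem~\ref{thm:lower} is in Appendices~\ref{app:setup}--\ref{app:lower}. We outline it here.

\medskip\noindent\textbf{Removing the Memory.}
Fix the memory string, and run the algorithm on $S+1$ independent questions about one random graph. If all runs succeed with probability at most about $\varepsilon^{S+1}$, then even the best of the $2^S$ strings has accuracy $O(\varepsilon)$. So we bound the success probability of one run given the earlier ones. The earlier runs expose about $ST$ edges and the new run sees about $T$ fresh vertices. The standard argument gives up as soon as a fresh vertex lies on an exposed edge, which yields $ST^2/n$.

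\medskip\noindent\textbf{Meetings That Cannot Be Used.}
When $ST^2\gg n$ such meetings really occur, so we must show that they do not help. Retrieving a specified edge at a vertex takes about $d$ queries. A run can therefore pursue only about $k=T/d$ of its $T$ fresh vertices. It has no record of the earlier runs, but it might use its memory and further queries to work out which vertices to pursue. To measure this, we plant an extra edge leading to a vertex $y$ and watch what the algorithm does with $y$. The selection lemma (Lemma~\ref{lem:selection}) says that, for every small set $W$, the algorithm barely favors the neighbors of $W$. It allows $\widetilde O(|W|+S(k+1)+T)$ exceptions.

\medskip\noindent\textbf{Hiding Edges Among Decoys.}
To prove the lemma, we take a sparse random subset of $W$ and hide some of its edges from a simulator. We hide only edges that the oracle happens not to return in the first $d$ queries at either endpoint. The simulation is then exact until an endpoint receives more than $d$ queries. The simulator must know these endpoints in order to stop in time, so we give it a list in which they are mixed with random decoys. An algorithm that favors the neighbors of $W$ would let the simulator separate true endpoints from decoys, which it cannot do.

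\section{Upper Bounds: Optimal Test-Time Augmentation}

\subsection{A Tree of Facts Suffices}

Our algorithm needs no randomness in the graph.

\begin{definition}[$(d,\tau)$-Mixing Graph]
Let $1\le d\le n$. A graph is $(d,\tau)$-mixing if all degrees lie in $[d/2,2d]$ and, from every start, the lazy random walk after $\tau$ steps is within total variation distance $n^{-3}$ of the distribution proportional to degree.
\end{definition}

\begin{theorem}\label{thm:upper}
For all $d,\tau$ and $1\le S\le n$ there is a grounded algorithm with the following property. For every $(d,\tau)$-mixing graph $G^*$, with probability at least $1-1/n$ over $\sigma$, one can compute in polynomial time a tree $G\subseteq G^*$ with at most $S$ edges such that $(G,G^*)$ is $q$-retrieval friendly, where
\[
q=O\Big(\tau^{3/2}\log^4 n\cdot\min\big\{\sqrt n,\ \sqrt{nd/S},\ n/S\big\}\Big).
\]
\end{theorem}

The bounds $\sqrt n$ and $n/S$ come from plain random walks. For the middle bound, observe that $\widetilde O(d)$ queries reveal a whole neighborhood and so make a step repeatable. The same queries show $d$ candidates for the next vertex, which lets the walk keep returning to a public set of only $n/d$ landmarks. This gives an almost uniformly random map $f$ into the landmarks, and a path from $x$ to $f(x)$ costs $\widetilde O(d\tau)$ queries. Orbits of a random map merge. As a result, about $n/(dk^2)$ landmarks meet every orbit within $2k$ steps, and training stores a tree that joins them. Algorithm~\ref{alg} uses $O(\log n)$ independent maps, one of which is good with high probability. The proof is in Appendix~\ref{app:upper}.

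\begin{algorithm}[h]
\caption{Retrieval Along Merging Walks}\label{alg}
\begin{algorithmic}[1]
\Require tree prior $G$, endpoints $s,t$, length $k$, public coins defining maps $f_1,\dots,f_{\lceil2\log_2 n\rceil}$
\State $\widetilde G\gets G$
\Repeat
\For{each map $f_i$ and each $x\in\{s,t\}$}
\State Evaluate $f_i(x),f_i^2(x),\dots,f_i^{2k}(x)$ using retrieval queries
\State Add all retrieved edges to $\widetilde G$
\EndFor
\Until{$s$ and $t$ are connected in $\widetilde G$}
\State \Return an $s$--$t$ path in $\widetilde G$
\end{algorithmic}
\end{algorithm}

\subsection{The Optimal Tradeoff}

Random graphs are $(d,O(\log n))$-mixing with high probability, so the two bounds meet.

\begin{theorem}\label{thm:main}
For $100\ln n\le d\le n/\ln^4 n$ and $1\le S\le n$,
\[
T^*(n,d,S)=\widetilde\Theta\Big(\min\big\{\sqrt n,\ \sqrt{nd/S},\ n/S\big\}\Big).
\]
The upper bound is attained by a grounded algorithm whose memory is the edge list of a subtree of $G^*$.
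\end{theorem}

The same proof handles a retriever with a relevance cutoff. Give the edges of $G^*$ independent uniform scores in $[0,1]$, visible during training. The \emph{$\kappa$-narrow oracle} is the retrieval oracle of the subgraph of edges with score at least $1-\kappa/d$. The output may still use any edge of $G^*$.

\begin{corollary}\label{cor:narrow}
Let $100\ln n\le\kappa\le d\le n/\ln^4 n$ and $1\le S\le n$. With the $\kappa$-narrow oracle, the query complexity for accuracy $1/2$ on $\ER(n,d/n)$ is $\widetilde\Theta(\min\{\sqrt n,\sqrt{n\kappa/S},n/S\})$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\section{Conclusion}

We determined, up to logarithmic factors, how many retrieval queries a model with $S$ bits of parameters needs to connect two entities in a random knowledge graph. Constant-query retrieval needs linear memory in any encoding, and a tree of true facts is an essentially optimal use of memory at every budget. The exchange rate depends on the retriever. A model with fewer than $d$ queries cannot reliably reproduce a retrieval, and memory helps according to $ST\approx n$. With more queries it can, and the rate improves to $ST^2\approx nd$. Appendix~\ref{app:future} lists open problems.

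\medskip\noindent\textbf{Limitations.}
We have not optimized the logarithmic factors. The lower bound concerns random graphs, and structured graphs may admit much better encodings than trees. Training is assumed to see the whole graph. In the middle regime our paths can have length about $T/d$, far above the diameter. The lower bound does not cover the verifier oracle of \cite{BHRS}.

\appendix
\section{Appendix}

Write $\ell=\ln n$. We use the following form of the Chernoff bound. Let $Q_1,Q_2,\dots$ be a finite adapted sequence with values in $[0,b]$, and let $\mu$ be the sum of their conditional means given the past. Then
\begin{equation}\label{eq:chernoff}
\Pr\Big[\sum_iQ_i>2\mu+b\lambda\Big]\le e^{-\lambda}.
\end{equation}
Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp((\sum_iQ_i-2\mu)/b)$ has mean at most $1$.

\subsection{Setup for the Lower Bound}\label{app:setup}

In Appendices~\ref{app:setup}--\ref{app:lower} the ground truth is called $\Gamma\sim\ER(n,p)$. By averaging, we fix $\sigma$.

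\paragraph{Scans.}
A \emph{scan} at $x$ \emph{reports} each edge at $x$ independently with probability $1/d$. We realize scans by independent Bernoulli$(1/d)$ coins $\omega(x,y,j)$, for all $x\ne y$ and $j\ge1$. The $j$-th scan at $x$ reports $xy$ if and only if $xy\in\Gamma$ and $\omega(x,y,j)=1$. The \emph{coins of $xy$} are the $\omega(x,y,\cdot)$ and $\omega(y,x,\cdot)$.

With probability at least $1-1/n$, all degrees lie in $[d/2,2d]$. To simulate a retrieval query, scan until the report is nonempty and return a uniform element of it. By symmetry, the returned edge is uniform and is independent of the number of scans and the size of the report. A scan is nonempty with probability at least $1-e^{-1/2}>1/3$. So a query uses at most $3$ scans and $6$ reported edges in expectation. Conditionally on the simulated execution, both totals are then at most $18T$ with probability at least $1/2$. From now on we write $T$ for $18T$, and set $k=T/d$.

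\paragraph{Runs.}
Fix a memory string $z$. A \emph{run} draws $s,t$ and performs this simulation with at most $T$ scans. It gives up if $s=t$, if it needs more scans, or as soon as more than $T$ distinct edges have been reported. We may assume that it either gives up or outputs a sequence of distinct vertices from $s$ to $t$. Runs are defined on every graph.

The \emph{guess} of a run is the first consecutive pair of its output that was not reported during the run, if there is one. The run \emph{wins} if it has an output, and either it has no guess or its guess is an edge. Let $\val_z(\Gamma)$ be the probability of winning. A correct output wins, so
\begin{equation}\label{eq:acc}
\text{accuracy}\le 2\,\E\max_z\val_z(\Gamma)+2/n.
\end{equation}

Let $r(x)$ be the number of scans at $x$ divided by $d$. Let $h(y)=1$ if the guess starts at $y$, and $h(y)=\min\{1,r(y)\}$ otherwise. Thus $h(y)$ measures how far the run pursues $y$, and
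\begin{equation}\label{eq:budget}
\sum_xr(x)\le k,\qquad\sum_yh(y)\le k+1.
\end{equation}
For $u\ne y$, say that \emph{$u$ discovers $y$} if the first scan to report an edge at $y$ is a scan at $u$.

\paragraph{Planting an edge.}
A subscript on $\E$ or $\Pr$ names the fixed graph on which a run takes place. For $u\ne y$ with $uy\notin\Gamma$, and for $yv\in\Gamma$, define
\begin{align*}
a_u(y)&=\E_{\Gamma+uy}\big[\one{u\text{ discovers }y}\,h(y)\big],\\
w_u(y,v)&=\Pr_{\Gamma+uy}\big[u\text{ discovers }y,\ v\text{ is next after }y\text{ in the output},\ yv\text{ is reported or is the guess}\big].
\end{align*}
Set these to zero for all other arguments. Put $A_u=\sum_ya_u(y)$ and $b_u=\E_\Gamma[r(u)]$. All of these are functions of $\Gamma$.

We repeatedly use the following coupling.
\begin{quote}
$(\ast)$ Let $xy$ be a non-edge of a graph $\Gamma'$, and run on $\Gamma'$ and $\Gamma'+xy$ with the same randomness. The first run is independent of the coins of $xy$, and the runs agree until $xy$ is reported. Hence, given the first run, the second first reports $xy$ by a scan at $x$ with probability at most the first run's $r(x)$.
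\end{quote}
In particular $\Pr_{\Gamma+uy}[u\text{ discovers }y]\le b_u$, and so
\begin{equation}\label{eq:caps}
a_u(y)\le b_u,\qquad\sum_vw_u(y,v)\le b_u,\qquad\sum_ub_u\le k.
\end{equation}

\subsection{The Selection Lemma}\label{app:selection}

Set
\[
\Delta=16\ell,\qquad\gamma=\frac1{8(k+1)},\qquad\zeta=\frac\gamma\Delta.
\]

\begin{lemma}[Selection Lemma]\label{lem:selection}
Fix $z$. Let $m\ge1$ be an integer and $\Lambda\ge5\ell$, and suppose that $pm\le1$ and $4p\le\zeta$. With probability at least $1-e^{-\Lambda}$ over $\Gamma$, every vertex $u$ and every set $W$ of at most $m$ vertices satisfy
\[
\sum_{v\in W}\sum_yw_u(y,v)\le\Phi_u:=C\Big(pm\ell\,A_u+\big(T\ell^2+(k+1)\Lambda\ell^2+m\ell^3\big)b_u\Big)+n^{-2},
\]
where $C\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
The first two steps define a good event for $\Gamma$. The remaining steps prove the bound on that event.

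\medskip\noindent\textbf{Step 1: edge counts.}
Let $e(P,Q)$ count the edges with one end in $P$ and the other in $Q$. Since $\sum_{P,Q\subseteq V}n^{-2(|P|+|Q|)}\le2$, a union bound with \eqref{eq:chernoff} shows that, except with probability $4e^{-2\Lambda}\le e^{-\Lambda}/2$, all $P,Q$ satisfy
\[
e(P,Q)\le2p|P||Q|+2\ell(|P|+|Q|)+2\Lambda,\qquad e(P,V)\le2d|P|+2\ell|P|+2\Lambda.
\]
The second inequality gives
\begin{equation}\label{eq:volume}
\sum_{v\in P}\deg(v)\le8d|P|+4\Lambda.
\end{equation}
For $|W|\le m$, let $B_0=\{x:\deg_W(x)>\Delta\}$ and $L=\sum_{x\in B_0}\deg_W(x)\ge\Delta|B_0|$. The first inequality gives $L\le2e(W,B_0)\le8\ell|B_0|+4\ell m+4\Lambda$. As $8\ell|B_0|\le L/2$, we obtain
\begin{equation}\label{eq:L}
|B_0|\le L\le8(\ell m+\Lambda).
\end{equation}

\medskip\noindent\textbf{Step 2: the hiding experiment.}
Add an independent fair coin for each unordered pair, and an independent set $D$ of \emph{decoys} containing each vertex independently with probability $\gamma$. A pair $xy$ is \emph{quiet} if its fair coin is heads and $\omega(x,y,j)=\omega(y,x,j)=0$ for all $j\le d$. This has probability at least $\frac12(1-1/d)^{2d}\ge1/32$. A vertex \emph{turns heavy} when the run requests scan number $\lfloor d\rfloor+1$ there. At most $k$ vertices turn heavy in a run.

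Fix disjoint sets $Z,Y$ and a vertex $u\in Y$, and let $U=V\setminus(Z\cup Y)$. The quiet edges of $\Gamma$ between $Z$ and $U$ are \emph{hidden}. Let $H$ be $\Gamma$ without the hidden edges, and let
\[
K=U\cap\big(D\cup N(Z)\big),
\]
where neighborhoods are always taken in $\Gamma$. A \emph{censored} run is halted when a vertex of $Z\cup K$ turns heavy, before that scan is answered. The unanswered scan counts towards $r$, and a halted run has no guess. Both ends of a hidden edge lie in $Z\cup K$, so a censored run never reports a hidden edge.

For $y\in U$ and $v\in Z$, the \emph{score} of a censored run is
\[
\xi(y,v)=\begin{cases}1&\text{if it is halted at some }x\in K\text{ with }xv\in H,\\ \min\{1,h(y)+r(v)\}&\text{otherwise.}\end{cases}
\]
Define
\begin{align*}
\widetilde w(y,v)&=\E\big[\one{u\text{ discovers }y}\,\xi(y,v)\mid\Gamma,H,D\big]&&\text{for the censored run on }\Gamma+uy,\\
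\widetilde b&=\E\big[r(u)\mid\Gamma,H,D\big]&&\text{for the censored run on }\Gamma,
\end{align*}
with $\widetilde w(y,v)=0$ if $uy\in\Gamma$.

\emph{These quantities are functions of $(H,K)$.} Indeed, $uy\in\Gamma$ if and only if $uy\in H$, because $u\in Y$. The two runs coincide with the censored runs on $H+uy$ and $H$. The only effect of the conditioning on the coins they use is that the $Z$--$U$ edges of $H$ are not quiet. In particular the coins of $uy$ are unaffected, so $(\ast)$ also gives $\widetilde w(y,v)\le\widetilde b$.

Given $H$, the $Z$--$U$ pairs outside $H$ are hidden edges independently, each with probability at most $p$. Conditioning further on $K$ imposes a separate condition for each $y\in U$, involving only the pairs from $y$ to $Z$ and whether $y\in D$. For $y\in K$ this condition has probability at least $\gamma$, since being a decoy suffices. So, given $(H,K)$, the sets of hidden edges at distinct $y\in K$ are independent, and each pair outside $H$ is hidden with probability at most $p/\gamma$. Let
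\[
\psi_y=\max_{v:\,yv\text{ hidden}}\widetilde w(y,v),\qquad
\Xi=\sum_{\substack{y\in K,\ v\in Z\\yv\text{ hidden}}}\widetilde w(y,v),\qquad
\Xi'=\sum_{\substack{y\in K,\ v\in Z\\yv\notin\Gamma}}\widetilde w(y,v),
\]
where an empty maximum is $0$. Note that $\Xi+\Xi'$ is the sum over $yv\notin H$, so it is a function of $(H,K)$. Given $(H,K)$, the $\psi_y$ are independent, lie in $[0,\widetilde b]$, and have total mean at most $(p/\gamma)(\Xi+\Xi')$. By \eqref{eq:chernoff}, except with probability $e^{-\lambda}$,
\begin{equation}\label{eq:hide}
\sum_{y\in K}\psi_y\le\frac{2p}\gamma(\Xi+\Xi')+\lambda\widetilde b,\qquad\text{where }\lambda=3\Lambda+2\ell(|Z|+|Y|).
\end{equation}
The probability that \eqref{eq:hide} fails for some triple $(Z,Y,u)$ is at most $2ne^{-3\Lambda}$. By Markov's inequality, with probability at least $1-e^{-\Lambda}/2$ over $\Gamma$, the conditional probability of such a failure given $\Gamma$ is at most $4ne^{-2\Lambda}\le4n^{-9}$. Fix a graph $\Gamma$ with this property and those of Step 1.

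\medskip\noindent\textbf{Step 3: choosing what to hide.}
Fix $u$ and $W$. Since $w_u(y,u)=0$ for all $y$, we may assume $u\notin W$. Let $B=B_0\cup\{u\}$. Independently of everything else, put each vertex of $W$ in $Z$ with probability $\zeta$, and set
\[
Y=\{u\}\cup\big((B_0\cap N(Z))\setminus Z\big).
\]
Then $Y\subseteq B$ and $\E(|Z|+|Y|)\le1+\zeta(m+L)$. Every vertex of $U\cap N(Z)$ lies outside $B$, so it has at most $\Delta$ hidden edges. Hence $\Xi\le\Delta\sum_y\psi_y$. Since $2p\Delta/\gamma=2p/\zeta\le1/2$, inequality \eqref{eq:hide} rearranges to $\Xi\le(4p/\zeta)\Xi'+2\Delta\lambda\widetilde b$. Always $\Xi\le n^2$, and $\E[\widetilde b\mid Z]\le b_u$ because censoring only removes scans. Therefore
\begin{equation}\label{eq:Xi}
\E\,\Xi\le\frac{4p}\zeta\,\E\,\Xi'+2\Delta\big(3\Lambda+2\ell+2\ell\zeta(m+L)\big)b_u+4n^{-7}.
\end{equation}

For $v\in W$ let $I(v)=\{v\}\cup(N(v)\setminus B)$. The set $Z\cup K$ depends only on $(Z,D)$. Conditionally on $v\in Z$,
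\begin{equation}\label{eq:marks}
I(v)\subseteq Z\cup K,\qquad\text{and}\qquad\Pr[x\in Z\cup K]\le\zeta+\gamma+\Delta\zeta\le3\gamma\quad\text{for }x\notin I(v).
\end{equation}
The three terms account for $x\in Z$, for $x\in D$, and for $x\notin B$ having a neighbor in $Z$. Say that $v$ is \emph{touched} when a vertex of $I(v)$ turns heavy. Each vertex lies in $I(v)$ for at most $\Delta+1$ choices of $v\in W$. So a run touches at most $2k\Delta$ vertices of $W$.

\medskip\noindent\textbf{Step 4: non-edges have small total score.}
Let $v\in W$ and $y\ne v$ with $yv\notin\Gamma$. By \eqref{eq:marks}, $\Pr[v\in Z,\ y\in K]\le3\zeta\gamma$. This event is independent of the uncensored run on $\Gamma+uy$. The censored run is an initial part of that run. So the variable averaged in $\widetilde w(y,v)$ is at most
\[
\one{u\text{ discovers }y}\big(h(y)+r(v)+\one{v\text{ is touched}}\big),
\]
evaluated in the uncensored run. The sum of the last factor over $v\in W$ is at most $mh(y)+3k\Delta$. Summing over $y$ gives
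\begin{equation}\label{eq:Xiprime}
\E\,\Xi'\le3\zeta\gamma\,\big(mA_u+3nk\Delta\,b_u\big).
\end{equation}

\medskip\noindent\textbf{Step 5: edges that the algorithm uses have large score.}
Let $v\in W$ and $y\in N(v)\setminus(W\cup B)$, with $uy\notin\Gamma$. We claim that
\begin{equation}\label{eq:used}
w_u(y,v)\le\frac{128}\zeta\,\E\big[\one{yv\text{ hidden}}\,\widetilde w(y,v)\big]+\E_\Gamma\big[\one{v\text{ is touched}}\,r(u)\big].
\end{equation}
By $(\ast)$, the last term bounds the probability that the run on $\Gamma+uy$ first touches $v$ and later has $u$ discover $y$. It remains to treat discovery while $v$ is untouched.

Let $R$ be the uncensored run on $\Gamma+uy-yv$, with $I(v)$ still defined from $\Gamma$. Define a function $\eta$ of $R$ as follows. Set $\eta=0$ unless $u$ discovers $y$ while $v$ is untouched. In that case, set $\eta=1$ if $v$ is touched later, and $\eta=\min\{1,h(y)+r(v)\}$ if $v$ is never touched.

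The remaining part of $w_u(y,v)$ is at most $\E\eta$. To see this, condition on $R$. The run on $\Gamma+uy$ agrees with $R$ until $yv$ is reported, and in particular up to any discovery of $y$ by $u$. So only the case in which $R$ never touches $v$ and $h(y)<1$ needs an argument. In that case $h(y)=r(y)$ and $R$ has no guess starting at $y$. The event defining $w_u(y,v)$ then requires $yv$ to be reported, which has probability at most $r(y)+r(v)$ by $(\ast)$.

Now condition on a run $R$ with $\eta>0$. Let $x^*$ be the first vertex of $I(v)$ to turn heavy in $R$, if there is one. Consider the event that:
\begin{enumerate}
\item $v\in Z$;
\item no vertex that turns heavy while $v$ is still untouched, other than $x^*$, lies in $Z\cup K$;
\item $yv$ is quiet;
\item if $x^*$ exists and $x^*\notin\{y,v\}$, then $x^*\notin Z$ and the fair coin of $x^*v$ is tails.
\end{enumerate}
It involves only $Z$, $D$, fair coins and the coins of $yv$, all of which are independent of $R$. By \eqref{eq:marks}, its probability is at least $\zeta(1-3\gamma k-\zeta)\cdot\frac1{32}\cdot\frac12\ge\zeta/128$.

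On this event $yv$ is hidden, since $y\notin W\cup B$ implies $y\in U$. As $y,v\in I(v)$, the censored run on $\Gamma+uy$ follows $R$ until $x^*$ turns heavy, or to the end if there is no $x^*$. So $u$ discovers $y$ in it. If there is no $x^*$, its score is $\eta$. Otherwise it is halted at $x^*$ and its score is $1=\eta$: either $x^*\in\{y,v\}$ and $r(x^*)>1$, or $x^*\in K$ and $x^*v\in H$. Thus $\E[\one{yv\text{ hidden}}\,\widetilde w(y,v)]\ge(\zeta/128)\E\eta$, which proves \eqref{eq:used}.

\medskip\noindent\textbf{Step 6: summing.}
Sum \eqref{eq:used} over its pairs $(y,v)$. The first terms total at most $(128/\zeta)\E\,\Xi$. By \eqref{eq:volume}, applied to the touched vertices, the second terms total at most $(16T\Delta+4\Lambda)b_u$. By \eqref{eq:caps}, the omitted vertices $y\in W\cup B$ contribute at most $(m+L)b_u$. Hence
\[
\sum_{v\in W}\sum_yw_u(y,v)\le\frac{128}\zeta\,\E\,\Xi+(16T\Delta+4\Lambda+m+L)\,b_u.
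\]
Use \eqref{eq:Xi} and \eqref{eq:Xiprime}, together with $pnk=T$ and $1/\zeta\le n$, to get
\[
\frac{\E\,\Xi}\zeta\le12\Delta pm\,A_u+36\Delta^2T\,b_u+2\Delta\Big(\frac{3\Lambda+2\ell}\zeta+2\ell(m+L)\Big)b_u+4n^{-6}.
\]
Since $1/\zeta=128(k+1)\ell$, the lemma follows from \eqref{eq:L}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Set
\[
M=S+1,\qquad m=\lceil Mk\rceil,\qquad\Lambda=(M+5)\ell,\qquad\delta=\ell^3\,\frac{d+T^2+MT(k+1)}n.
\]
For \eqref{eq:lower} we must show that the accuracy is $O(\delta)$. We may assume that $\delta$ is below a small constant. Then $p\le1/2$ and the hypotheses of Lemma~\ref{lem:selection} hold. Fix $z$, and perform $M$ runs with independent randomness on one graph $\Gamma\sim\ER(n,p)$.

\medskip\noindent\textbf{The graph given the earlier runs.}
Fix $i\le M$. The \emph{history} $\hist$ records the questions, scans, reports and outputs of the first $i-1$ runs, and whether each guess is an edge. Let $F$ be the set of edges reported in these runs, and let $\rho(x)$ be the sum of their values $r(x)$. Let $X_0=\{x:\rho(x)>1\}$, and let $X$ consist of $X_0$ and the ends of the guesses. Then $|X_0|\le m$ and $|X|\le M(k+2)$.

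A pair is \emph{open} if it is neither in $F$ nor an earlier guess. The likelihood of $\hist$ factors over pairs. So, given $\hist$, all pairs are independent, and the odds that an open pair $xy$ is an edge are
\[
o_{xy}=\frac p{1-p}\,(1-1/d)^{d(\rho(x)+\rho(y))}.
\]
Thus $o_{xy}\le2p$, and $o_{xy}\ge p/16$ if $x,y\notin X$. For open $xy$ and any function $g\ge0$,
\begin{equation}\label{eq:plant}
\E\big[\one{xy\in\Gamma}\,g(\Gamma)\mid\hist\big]=o_{xy}\,\E\big[\one{xy\notin\Gamma}\,g(\Gamma+xy)\mid\hist\big].
\end{equation}
The same factorization applies at any moment of run $i$. An open pair that is still unreported is then an edge with conditional probability at most $p$. The next scan reports it with probability at most $p/d=1/n$.

\medskip\noindent\textbf{The earlier edges have small weight.}
We claim that, except with probability $(n+1)e^{-\Lambda}$,
\begin{equation}\label{eq:old}
\sum_{(y,v):\,yv\in F}w_u(y,v)\le8\Phi_u\qquad\text{for all }u.
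\end{equation}
Fix a graph satisfying the conclusion of Lemma~\ref{lem:selection}, and fix $u$. Give the edge $xx'$ the weight $w_u(x,x')+w_u(x',x)\le2b_u$, and let $c(x)$ be the total weight at $x$. By the lemma and \eqref{eq:caps}, the sum of $c$ over any set of at most $m$ vertices is at most $\Phi_u+mb_u\le2\Phi_u$. In particular the edges at $X_0$ weigh at most $2\Phi_u$.

Every other edge of $F$ was reported by one of the first $\lfloor d\rfloor$ scans at some vertex, counting across runs. Expose the coins of these scans in order. The conditional means of the reported weights sum to at most $\sum_x\min\{1,\rho(x)\}c(x)$. This is at most $2\Phi_u$, because the coefficients lie in $[0,1]$ and sum to at most $m$. By \eqref{eq:chernoff}, the reported weight is at most $4\Phi_u+2\Lambda b_u\le6\Phi_u$, except with probability $e^{-\Lambda}$. A union bound over $u$ proves the claim.

Call $\hist$ \emph{typical} if \eqref{eq:old} fails with conditional probability at most $n^{-2}$ given $\hist$. By Markov's inequality, $\hist$ is atypical with probability at most $2n^{-M-2}$. Condition on a typical history in which every run won. Then $|F|\le MT$.

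\medskip\noindent\textbf{Four ways to win.}
If run $i$ wins, one of the following events occurs.
\begin{itemize}
\item[(E1)] The vertex $s$ lies in $X$ or on an edge of $F$.
\item[(E2)] The guess is an open pair and is an edge.
\item[(E3)] A scan at some $x$ reports an open pair $xy$ for the first time, where $y\in X\cup\{s,t\}$ or $y$ lies on an edge reported by an earlier scan of this run.
\item[(E4)] For some $u,y\notin X$ with $uy$ open and some $yv\in F$, the vertex $u$ discovers $y$, the vertex $v$ is next after $y$ in the output, and $yv$ is reported in this run or is its guess.
\end{itemize}
Suppose that the run wins with output $s=v_0,v_1,\dots$, and that (E1)--(E3) fail. Let $j$ be least such that $v_j\in X\cup\{t\}$ or $v_jv_{j+1}\in F$. Then $j\ge1$, and the pairs $v_{a-1}v_a$ with $1\le a\le j$ are open. All of them were reported, since otherwise the guess is among them and (E2) holds.

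We show by induction on $a\le j$ that $v_{a-1}$ discovers $v_a$ and that $v_a\notin X\cup\{t\}$. The first report of $v_{a-1}v_a$ cannot come from a scan at $v_a$. Indeed, $v_{a-1}$ is either $s$ or was discovered earlier by $v_{a-2}$, so (E3) would hold. The report therefore comes from a scan at $v_{a-1}$, and the failure of (E3) gives both assertions. Taking $a=j$, we get $v_jv_{j+1}\in F$. All earlier pairs were reported, so this pair is reported or is the guess. Thus (E4) holds with $(u,y,v)=(v_{j-1},v_j,v_{j+1})$.

The first three events have total conditional probability at most
\begin{equation}\label{eq:easy}
\frac{|X|+2MT}n+p+\frac{T(|X|+2+2T)}n=O\Big(\frac{d+T^2+MT(k+1)}n\Big).
\end{equation}

\medskip\noindent\textbf{The fourth event.}
Discovery of $y$ by $u$ requires $uy\in\Gamma$. Apply \eqref{eq:plant} to each open pair $uy$, and then use \eqref{eq:old}:
\begin{equation}\label{eq:E4}
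\Pr[\text{(E4)}\mid\hist]\le2p\sum_{u\notin X}\E\Big[\sum_{(y,v):\,yv\in F}w_u(y,v)\Bigm|\hist\Big]\le16p\sum_{u\notin X}\E[\Phi_u\mid\hist]+2p.
\end{equation}
The last term covers the failure of \eqref{eq:old}, since $\sum_{u,y,v}w_u(y,v)\le n^2$ always.

To bound $\Phi_u$ we need to bound $A_u$, and for this we use \eqref{eq:plant} in the other direction. Each vertex is discovered at most once. So \eqref{eq:budget}, applied to run $i$, gives
\[
k+1\ge\sum_{\substack{u,y\notin X\\uy\text{ open}}}\E\big[\one{u\text{ discovers }y}\,h(y)\mid\hist\big]\ge\frac p{16}\sum_{u,y\notin X}\E[a_u(y)\mid\hist].
\]
Here a pair outside $X$ that is not open lies in $F$, so it has $a_u(y)=0$. For $y\in X$, \eqref{eq:caps} gives $p\sum_u\sum_{y\in X}a_u(y)\le p|X|k=|X|T/n\le1$. Therefore
\[
p\sum_{u\notin X}\E[A_u\mid\hist]\le17(k+1),\qquad\text{and also}\qquad p\sum_ub_u\le T/n.
\]
Substituting into \eqref{eq:E4}, and using $m\le Mk+1$,
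\[
\Pr[\text{(E4)}\mid\hist]=O\Big(pm\ell(k+1)+\frac Tn\big(T\ell^2+(k+1)\Lambda\ell^2+m\ell^3\big)+p\Big)=O(\delta).
\]

\medskip\noindent\textbf{Restoring the memory.}
We have shown that run $i$ wins with conditional probability at most $\varepsilon=O(\delta)$. We may assume $1/n\le\varepsilon\le1/2$. Let $P_i$ be the probability that the first $i$ runs win. Then $P_i\le\varepsilon P_{i-1}+2n^{-M-2}$, so
\[
\E\big[\val_z(\Gamma)^M\big]=P_M\le\varepsilon^M+4n^{-M-2}\le2\varepsilon^M.
\]
This holds for each of the $2^S$ strings $z$. By Jensen's inequality,
\[
\E\max_z\val_z(\Gamma)\le\Big(\sum_z\E\big[\val_z(\Gamma)^M\big]\Big)^{1/M}\le\big(2^{S+1}\varepsilon^M\big)^{1/M}=2\varepsilon.
\]
Together with \eqref{eq:acc}, this proves \eqref{eq:lower}.

For the second bound, note that (E4) requires a scan to report a new open pair whose other end lies on an edge of $F$. This has conditional probability at most $T\cdot2MT/n$. Neither this estimate nor \eqref{eq:easy} uses typicality or the smallness of $\delta$. So the last step also applies with $\varepsilon=O((d+MT^2)/n)$.
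\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Notation is local to this subsection. We first prove a standard kind of estimate for random maps; compare \cite{FO}.

\begin{lemma}\label{lem:map}
Let $U\subseteq V$ have size $N$, let $f:V\to U$ be uniformly random, and let $k\ge1$ be an integer. With probability at least $1/2$ there is a set $A\subseteq U$ with $|A|\le6N/k^2+2\ell+4$ that meets $\{f(x),\dots,f^{2k}(x)\}$ for every $x\in V$. It can be computed in polynomial time.
\end{lemma}

\begin{proof}
Let $I=f^k(U)$, so that $f(I)\subseteq I$. Choose a root on each cycle of $f$, and let the depth of a vertex be the number of steps from it to a root. Split $I$ by depth modulo $k$, and let $A$ consist of the roots and the smallest class. The vertices $f^{k+1}(x),\dots,f^{2k}(x)$ lie in $I$. They include a root or have $k$ consecutive depths, so they meet $A$.

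The expected number of cycles is at most $\sum_{j\le N}1/j\le\ell+1$. If $u\in I$, then either $u$ lies on a cycle of length at most $k$, or the breadth-first search through preimages of $u$ in $U$ reaches depth $k$. The first event has probability at most $k/N$. When the search expands its $i$-th vertex, at most $a=N-i$ vertices are undiscovered, and each is a preimage independently with probability $1/(a+1)$. For $a\ge1$, a Bernoulli$(1/(a+1))$ variable is dominated by a Poisson$(1/a)$ variable. So the search is dominated by a Poisson$(1)$ branching process. Its survival probabilities satisfy $q_{j+1}=1-e^{-q_j}\le q_j-q_j^2/3$, whence $q_k\le3/k$.

Thus $\E|I|\le3N/k+k$ and $\E|A|\le3N/k^2+\ell+2$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The stationary distribution $\pi(y)=\deg(y)/(2|G^*|)$ takes values in $[1/(4n),4/n]$. In particular $G^*$ is connected with diameter at most $\tau$. A lazy walk of length $\tau$ costs at most $\tau$ queries, and ends in a given set $P$ with probability at least $|P|/(8n)$.

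\medskip\noindent\textbf{The bound $n/S$.}
Store any subtree with $S$ vertices. From each of $s$ and $t$, start walks until one ends in the tree. The expected cost is $O(\tau n/S)$.

\medskip\noindent\textbf{The bound $\sqrt n$.}
Store nothing, and start $\lceil\sqrt n\rceil$ walks from each of $s$ and $t$. The expected number of coinciding pairs among the ends of the walks from $s$ is $O(1)$. So with high probability there are at least $\sqrt n/2$ distinct ends, and then some walk from $t$ ends at one of them with constant probability. Repeating until success costs $O(\tau\sqrt n)$ in expectation.

\medskip\noindent\textbf{The bound $\sqrt{nd/S}$.}
This term is the minimum only if $d\le S\le n/d$. If $S<\tau(4\ell+8)$, the previous strategy is already within the claimed bound. Assume otherwise.

Let $U$ be a uniformly random set of $N=\lceil n/d\rceil$ \emph{landmarks}, and let $L=\lceil8\ell\rceil$. Since $N/n\le2/d$, the probability that some vertex has $L$ or more landmark neighbors is at most $n(4e/L)^L=o(1)$. Fix a set $U$ for which this does not happen. An \emph{attempt} from $x$ uses public coins to do the following.
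\begin{enumerate}
\item Take $\tau$ lazy steps from $x$, choosing each neighbor by its position in the sorted neighbor list. Call the last vertex $y$.
\item Choose $j\in[L]$ uniformly. If $y$ has a $j$-th landmark neighbor $u$, accept $u$ with probability $d^2/(4\deg(y)\deg(u))\le1$.
\end{enumerate}
If $y$ had distribution exactly $\pi$, each landmark $u$ would be accepted with the same probability
\[
\sum_{y\in N(u)}\frac{\deg(y)}{2|G^*|}\cdot\frac1L\cdot\frac{d^2}{4\deg(y)\deg(u)}=\frac{d^2}{8|G^*|L}\ge\frac d{8nL}.
\]
Some landmark would then be accepted with probability at least $1/(8L)$. Let $f(x)$ be the first landmark accepted in $R=\lceil24L\ell\rceil$ attempts, or $x$ if there is none. Use independent coins for each $x$ and each attempt. Then $f$ is within total variation distance $n(R+1)n^{-3}=o(1)$ of a uniformly random map $V\to U$.

Take $k=\lceil\sqrt{12N\tau/S}\rceil$. By Lemma~\ref{lem:map}, with probability at least $1/3$ over $(U,f)$ there is a set $A$ that meets every orbit within $2k$ steps and satisfies
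\[
\tau|A|\le S/2+\tau(2\ell+4)\le S.
\]
Let $\sigma$ specify $\lceil2\log_2n\rceil$ independent copies of $(U,f)$. With probability at least $1-1/n$ one copy has such a set. Training finds it and stores the union of the paths from $A$ to the root of a breadth-first tree of $G^*$. This is a tree $G$ with at most $S$ edges.

At test time, run Algorithm~\ref{alg}. The first time a round of its outer loop needs the neighbor list of a vertex, make $\lceil10d\ell\rceil$ queries there and use the neighbors seen. The list is incomplete with probability at most $2dn^{-5}$. So with probability $1-o(1)$ all lists in the round are correct. In that case the retrieved edges join both $s$ and $t$ to $A$, and the algorithm stops. If a list is incomplete, we cap acceptance probabilities at $1$. The round may then be wasted, but it only adds true edges.

One evaluation of a map uses at most $R(\tau+2)$ lists. A round therefore costs $O(\ell\cdot k\cdot R\tau\cdot d\ell)=O(kd\tau\ell^4)$ queries, and the expected number of rounds is $O(1)$. Finally $kd=O(\sqrt{nd\tau/S}+d)$, and $d\le\sqrt{nd/S}$ because $S\le n/d$.
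\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:narrow}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $d\le n/\ell^4$, the term $d$ contributes $o(1)$ to \eqref{eq:lower}. Accuracy $1/2$ therefore forces one of $T^2$, $ST$ and $ST^2/d$ to be $\Omega(n/\ell^3)$. This is the lower bound.

For the upper bound, a fixed set of $a\le n/2$ vertices has at least $ad/2$ outgoing edges in expectation. It has fewer than $ad/4$ with probability at most $e^{-ad/16}\le n^{-6a}$. So with high probability all degrees lie in $[d/2,2d]$ and the conductance is at least $1/8$. A lazy walk on a graph of conductance $\phi$ has spectral gap $\Omega(\phi^2)$ \cite{SJ}. Hence $G^*$ is $(d,O(\log n))$-mixing with high probability.

A list of $S'=\lfloor S/(2\lceil\log_2n\rceil)\rfloor$ edges fits in $S$ bits. Apply Theorem~\ref{thm:upper} with $S'$, or its $\sqrt n$ strategy if $S'=0$, and stop after four times the bound on the expected number of queries. The accuracy is at least $3/4-o(1)$.
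\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:narrow}]
The edges above the cutoff form a graph $\Gamma\sim\ER(n,\kappa/n)$. The upper bound is Theorem~\ref{thm:main} applied to $\Gamma$.

For the lower bound, follow Appendices~\ref{app:setup}--\ref{app:lower} with this $\Gamma$ and with $\kappa$ in place of $d$. The one change is that a guess is correct if it is an edge of $G^*$, and the history records this. So $\val_z$ is now a function of $(G^*,\Gamma)$. Lemma~\ref{lem:selection} does not refer to winning and is unaffected. Given the history, pairs are still independent, and open pairs have the same odds of lying in $\Gamma$. An unreported open pair lies in $G^*$ with probability at most $d/n$, since the absence of reports can only lower this probability. Thus (E2) has probability at most $d/n=o(1)$, and the other estimates are unchanged. The accuracy is at most $C\ell^3(\kappa+T^2+ST+ST^2/\kappa)/n+O(d/n)$, which gives the claim.
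\end{proof}

\section{Future Directions}\label{app:future}

\subsection{Empirical Directions}

Theorem~\ref{thm:main} suggests an experiment on synthetic graphs: train models of varying size, together with their retrieval policies, and measure the number of queries they need. It would be interesting to see whether training finds merging walks, and whether narrowing the retriever helps as Corollary~\ref{cor:narrow} predicts for optimal models.

\subsection{Theoretical Directions}

Three questions remain open. First, what is the tradeoff when the output path must have polylogarithmic length? Random walks still achieve $\widetilde O(\min\{\sqrt n,n/S\})$, so only the middle regime is in doubt. Second, what replaces $d$ for a retriever with non-uniform probabilities? A natural candidate is the inverse of the probability that two calls return the same edge. Third, what is the cost of connecting many terminals at once, and can they share queries in the middle regime?

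\end{document}
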